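# Open-Loop Transmission with Two Blocklengths: Undecidability of Constant-Schedule Optimality for Vector Sources

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study a status update system without feedback in which every update is sent with one of two blocklengths $n_1<n_2$. Wegener and Jorswieck recently gave closed-form sufficient conditions for a constant blocklength to minimize the average or the average exponential Age of Information (AoI). Up to affine changes, both metrics are estimation errors of scalar linear sources. We show that no complete set of checkable conditions exists for vector sources. Suppose that $n_2\le 2n_1$, that $n_1/\gcd(n_1,n_2)\ge 13$, and that the error probabilities are positive rationals whose ratio is below an explicit threshold. Then there is a fixed linear system for which it is undecidable, given the noise covariance, whether a constant blocklength is optimal. These assumptions hold for any two consecutive LDPC codes in the case study of Wegener and Jorswieck. For codebooks on the boundary of their average-AoI condition with $n_1\ge 21(n_2-n_1)$, undecidability persists for penalties within $6(n_2-n_1)$ of the AoI itself. The systems we construct have very large dimension, and the results concern exact optimality: the optimal cost can be computed to any accuracy.

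**Index Terms—** Age of Information, Scheduling, Finite Blocklength, Remote Estimation, Undecidability.

## I. Introduction

The Age of Information (AoI) measures how old the newest status update at a receiver is [1], [2]. When updates are channel coded, the blocklength affects the age in two opposite ways, since a longer codeword is decoded more often but arrives later. With acknowledgments and two available codes, the optimal choice is a threshold rule in the current age [3].

Without acknowledgments, the transmitter can only fix a sequence of blocklengths in advance. Wegener and Jorswieck [4] discovered that the best sequence need not be constant. For the average and the average exponential AoI, they derived closed-form sufficient conditions for the optimality of a constant schedule. They also certified suboptimality in other parameter regions by means of periodic schedules and stationary randomized policies. A gap remains between the two kinds of conditions, and their work raises the question of what happens for other age penalties.

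The exponential penalty is motivated in [4] by remote estimation. For a linear source, the mean-square error is a nondecreasing function of the age [5], [6]. A scalar random walk gives the linear penalty, and a scalar unstable source gives the exponential one. Vector sources are therefore the natural next case. We show that for this class the gap cannot be closed by any algorithm.

Related work on the limits of open-loop optimization falls into two categories. The first concerns approximation. Zhao *et al.* [7] showed that periodic schedules approach the optimal cost in linear sensor scheduling, and our Lemma 1 is an elementary analogue. The second concerns undecidability. Optimal control of unobservable Markov decision processes is undecidable [8], as is the threshold problem for probabilistic automata of fixed dimension [9] or with fixed transition matrices [10]. Closest to our work, Chatterjee *et al.* [11] showed that the average cost of ergodic unobservable processes can be approximated, while the exact problem is undecidable.

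All of these reductions design the transition matrices so that they carry out a computation. That freedom is absent here. The age can only grow or be reset, and its law is fixed by the four numbers of a given codebook. To the best of our knowledge, undecidability was not previously known for this model. We borrow the simulation of register machines from Minsky [13]. Rewarding a halting computation by an amount that is exponentially small in its workspace is an idea also used by Bausch *et al.* [12] for quantum spin chains.

Our main contributions are as follows:

- For every two-element codebook that satisfies the explicit conditions (7), we construct a fixed linear system for which the optimality of a constant schedule is undecidable. The only input is the noise covariance.
- For nearly equal blocklengths on the boundary of the average-AoI condition of [4], we prove the same result with penalties uniformly close to the AoI.
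- For these systems, we show that every checkable sufficient condition is incomplete, that the randomized certificate is incomplete, and that the period needed to beat a constant schedule has no computable bound.

The results do not decide whether the conditions of [4] are necessary for scalar sources.

The rest of the paper is organized as follows. Section II introduces the model, and Section III evaluates periodic schedules. Section IV contains the undecidability results and Section V their consequences. Section VI gives examples, and Section VII concludes. The proofs are in the appendices.

*Notation:* We write $\bar x=1-x$, $(x)_+=\max\{x,0\}$ and $\nabla F(T)=F(T+1)-F(T)$. The letter $C$ denotes a computable constant that does not depend on the schedule and may change from line to line.

## II. System Model

Time is divided into slots. The codebook is $\mathcal C=\{(n_1,\epsilon_1),(n_2,\epsilon_2)\}$, with integers $0<n_1<n_2$ and rational numbers $1>\epsilon_1>\epsilon_2>0$. We put $\delta_n=n_2-n_1$, $r=n_2/n_1$ and $\epsilon(n_e)=\epsilon_e$. Transmissions of length $n_1$ are called *short*, and those of length $n_2$ *long*.

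A schedule $\pi$ is a sequence $a_0,a_1,\ldots\in\{n_1,n_2\}$. Transmission $j$ starts at time $t_j=a_0+\dots+a_{j-1}$, carries a fresh sample, and fails independently with probability $\epsilon(a_j)$. The age starts at $\Delta(0)=n_1$ and grows by one per slot, except that $\Delta(t_{j+1})=a_j$ if transmission $j$ succeeds. The constant schedules are denoted by $\pi^{(1)}$ and $\pi^{(2)}$.

The monitored process is

$$\boldsymbol\theta(t+1)=\mathbf A\boldsymbol\theta(t)+\mathbf w(t),$$

where the noise is i.i.d. centered Gaussian with covariance $\mathbf W\succeq0$. An update carries the state, and the receiver estimates $\mathbf c^{\mathsf T}\boldsymbol\theta(t)$. At age $d$, the minimum mean-square error is

$$f(d)=\sum_{s=0}^{d-1}\omega(s),\qquad \omega(s)=\mathbf c^{\mathsf T}\mathbf A^s\mathbf W(\mathbf A^s)^{\mathsf T}\mathbf c\ge0. \tag{1}$$

The cost of a schedule and the optimal cost are

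$$J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[f(\Delta(t))],\qquad J^*=\inf_\pi J(\pi).$$

The two metrics of [4] are increasing affine functions of $J$ for the scalar sources $\mathbf A=1$ and $\mathbf A=e^{\alpha/2}$.

All matrix and vector entries are real algebraic numbers, so exact arithmetic and comparisons are possible. We call $(\mathbf A,\mathbf c)$ *admissible* if the spectral radius of $\mathbf A$ satisfies $\epsilon_e\operatorname{sr}(\mathbf A)^{2n_e}<1$ for $e=1,2$. This is the stability assumption $\rho_1,\rho_2<1$ of [4]. For a fixed codebook and a fixed admissible pair, we consider the following problem:

$$\text{Given }\mathbf W,\text{ decide whether a constant schedule attains }J^*. \tag{P}$$

## III. Cost of Periodic Schedules

We first show that it suffices to examine periodic schedules.

**Lemma 1.** *Let $(\mathbf A,\mathbf c)$ be admissible. The cost of every periodic schedule is a computable algebraic number. If $J_k$ is the smallest cost of a schedule with a period of $k$ transmissions, then*

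$$J_k-C/k\le J^*\le J_k .$$

*No randomized open-loop policy has a cost below $J^*$.*

The proof is given in Appendix A.

Consider a periodic schedule with $N\ge1$ long transmissions per period, extended to negative times. It is described by its *gap sequence* $\mathbf x=(x_i)_{i\in\mathbb Z}$, where $x_i\ge0$ counts the short transmissions between the $i$-th long one and the next. We write

$$X_{i,m}=x_i+\dots+x_{i+m-1}.$$

All gap sequences in this paper are periodic, and $\sum_i$ runs over one period.

A *span* is a block of at least two consecutive transmissions $j,\ldots,l$. Let $T$ be its duration and $h$ its number of long transmissions. Its weight

$$w=\bar\epsilon(a_j)\,\bar\epsilon(a_l)\prod_{j<k<l}\epsilon(a_k)$$

is the probability that $j$ and $l$ are consecutive successes. Between these two receptions, the age takes the values $a_j,\ldots,T-1$. Hence, if $f=\nabla F$, the cost of one period is

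$$\sum_{\text{spans}}w\,F(T)-\sum_j\bar\epsilon(a_j)F(a_j), \tag{2}$$

where the first transmission $j$ ranges over one period.

The *excess cost* $E_F(\mathbf x)$ is (2) minus $J(\pi^{(1)})$ times the duration of the period. It is linear in $F$ and depends only on $\nabla^2F$. We also use it for signed $F$. By Lemma 1, for a penalty (1),

$$\pi^{(1)}\text{ is optimal}\iff E_F(\mathbf x)\ge0\text{ for all }\mathbf x. \tag{3}$$

For a scalar source, the excess cost has a simple form. For $z>0$, let

$$f^{(z)}(d)=\sum_{s<d}z^s,\qquad F^{(z)}(T)=\sum_{d<T}f^{(z)}(d).$$

**Lemma 2.** *Suppose that $\rho_e=\epsilon_ez^{n_e}<1$ for $e=1,2$. Define*

$$K_e=f^{(z)}(n_e),\qquad u=K_1/\bar\rho_1,\qquad Q_e=\sum_{t<n_e}\big(f^{(z)}(t)+z^tu\big),$$

$$b(z)=K_2-\bar\rho_2u,\qquad g(z)=u\,b(z)+Q_2-rQ_1. \tag{4}$$

*Then*

$$E_{F^{(z)}}(\mathbf x)=g(z)N+b(z)^2\sum_i\sum_{m\ge1}\rho_2^{m-1}\rho_1^{X_{i,m}}. \tag{5}$$

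*Moreover,*

$$\sum_{\text{spans with }h\ge12}w\,h^2z^T\le C\sum_i\rho_1^{X_{i,11}}. \tag{6}$$

The proof is given in Appendix B. Thus each long transmission has its own cost $g(z)$, and long transmissions repel each other. For vector sources, the interaction between them can be far richer.

## IV. Undecidability with Two Blocklengths

A two-register machine has two nonnegative integer registers and finitely many instructions. An instruction increments a register, or branches on whether a register is zero and decrements it if not, or halts. There is a fixed machine $\mathcal M$ for which it is undecidable whether $\mathcal M$ halts from the register values $(\nu,0)$ [13, Ch. 14].

**Theorem 1.** *Assume that*

$$n_2\le2n_1,\qquad \frac{n_1}{\gcd(n_1,n_2)}\ge13,\qquad \frac{\epsilon_2}{\epsilon_1}<\min\Big\{\epsilon_1^{\,r-1},\ 1-\bar\epsilon_1(r^2-1)\Big\}. \tag{7}$$

*Then there are an admissible pair $(\mathbf A,\mathbf c)$ and a computable sequence of covariance matrices $\mathbf W_\nu$ such that, for every $\nu$:*

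*(i) $\pi^{(1)}$ is optimal if and only if $\mathcal M$ does not halt on input $\nu$;*

*(ii) $J(\pi^{(1)})<J(\pi^{(2)})$.*

*In particular, problem (P) is undecidable.*

The next theorem shows that the penalty need not be far from the AoI itself.

**Theorem 2.** *Assume instead that $n_1\ge21\delta_n$ and*

$$\bar\epsilon_2=\bar\epsilon_1\,r\Big(1+\frac{\bar\epsilon_1\delta_n}{2n_1}\Big). \tag{8}$$

*Then the conclusions of Theorem 1 hold with penalties that satisfy*

$$|f(d)-d|\le6\,\bar\epsilon_1^{\,2}\delta_n\qquad\text{for all }d\ge0\text{ and all }\nu.$$

Equation (8) is the case of equality in the condition on $U$ in [4, Theorem 3(i)].

Our approach is as follows. We first find a penalty under which widely separated long transmissions cost almost nothing. We then perturb it to create a prescribed interaction between nearby long transmissions. Finally, we choose this interaction so that a schedule can gain only if its gaps record a halting computation.

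**Lemma 3.** *Under the assumptions of either theorem, there are an algebraic $z>0$ with $\epsilon_ez^{n_e}<1$, $e=1,2$, and a function $F_0$ with algebraic values that have the following properties. Put*

$$\kappa=\epsilon_1z^{n_1},\qquad R(\mathbf x)=\sum_i\kappa^{X_{i,11}}.$$

*(a) The sequence $z^{-s}\nabla^2F_0(s)$ is positive for $s\ge0$ and $n_1$-periodic for $s\ge12n_2$.*

*(b) We have $E_{F_0}(\mathbf x)\ge0$ for all $\mathbf x$, and $E_{F_0}(\mathbf 0)>0$. If all gaps are positive, then $E_{F_0}(\mathbf x)\le CR(\mathbf x)$.*

*(c) In the case of Theorem 2, $z=1$ and $|\nabla F_0(d)-\nabla F_0(0)-d|\le5.8\,\bar\epsilon_1^{\,2}\delta_n$ for all $d\ge0$.*

The proof is given in Appendix C. We keep $z$, $\kappa$ and $R$ fixed from now on.

For an integer $P\ge1$, let $\mathcal V_P$ be the space of sequences $c_1(x)\kappa^x+c_2(x)\kappa^{2x}$, where $c_1,c_2$ are $P$-periodic with real algebraic values. For $V_1,\ldots,V_{10}\in\mathcal V_P$, define

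$$H(\mathbf x)=\sum_i\sum_{m=1}^{10}V_m(X_{i,m}). \tag{9}$$

Every such interaction is an excess cost, up to a small nonnegative remainder.

**Lemma 4.** *Let $n_1/\gcd(n_1,n_2)\ge13$ and $\tau=\kappa^{1/n_1}$. Given $V_1,\ldots,V_{10}\in\mathcal V_P$, one can compute a function $F_1$ with algebraic values such that*

$$H(\mathbf x)\le E_{F_1}(\mathbf x)\le H(\mathbf x)+CR(\mathbf x)\qquad\text{for all }\mathbf x. \tag{10}$$

*For $T\ge12n_2$, it has the form $F_1(T)=z^T\big(c_3(T)+c_4(T)\tau^T\big)$ with $n_1P$-periodic $c_3,c_4$.*

The proof is given in Appendix D.

**Lemma 5.** *There is an integer $P$, depending only on $\mathcal M$, such that for every $\nu$ one can compute $V_1,\ldots,V_{10}\in\mathcal V_P$ and $\mu>0$ with the following properties. Put $q=\kappa^P$.*

*(a) If $\mathcal M$ does not halt on $\nu$, then $H(\mathbf x)\ge0$ for all $\mathbf x$.*

*(b) If $\mathcal M$ halts on $\nu$, then for every large integer $S$ there is a sequence $\mathbf x$ of positive gaps with*

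$$H(\mathbf x)\le-\mu q^{12S},\qquad R(\mathbf x)+\sum_i\kappa^{13x_i}=O(q^{13S})\quad(S\to\infty).$$

The proof is given in Appendix E. Appendix F combines the three lemmas, realizes the resulting penalty by a linear source, and proves Theorems 1 and 2.

## V. Consequences for Optimality and Suboptimality Conditions

The cost of a periodic schedule is linear in $\mathbf W$. By Lemma 1, the covariances for which $\pi^{(1)}$ is optimal therefore form a closed convex cone. Despite this regularity, each of the three methods used in [4] meets a limit.

**Corollary 1.** *Fix a codebook and the pair $(\mathbf A,\mathbf c)$ from Theorem 1 or Theorem 2.*

*(a) Consider any sufficient condition on $\mathbf W$ for the optimality of $\pi^{(1)}$ that an algorithm can confirm whenever it holds. Then the condition fails for some $\mathbf W$ at which $\pi^{(1)}$ is optimal.*

*(b) For some $\mathbf W$, both constant schedules are suboptimal although no stationary randomized policy outperforms $\pi^{(1)}$.*

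*(c) On the covariances for which both constant schedules are suboptimal, no computable function of $\mathbf W$ bounds the shortest period of a schedule that outperforms them.*

The proof is given in Appendix G. In (c), a computable function is one that is defined on all inputs. Part (a) covers every finite combination of polynomial inequalities with algebraic coefficients.

**Remark 1 (Tightness).** By Lemma 1, suboptimality always has a finite certificate, namely a periodic schedule. Hence (P) is no harder than the halting problem. The same lemma computes $J^*$ to any prescribed accuracy, so the theorems cannot be extended to approximate optimality.

## VI. Numerical Examples

Table I checks (7) for the 5G LDPC codes simulated in [4, Table I]. Theorem 1 applies to every two consecutive codes, and the condition on the error probabilities holds with a wide margin.

**Table I.** Conditions of Theorem 1 for the LDPC codes of [4].

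| $(n_1,\epsilon_1)$ | $(n_2,\epsilon_2)$ | $n_1/\gcd$ | $\epsilon_2/\epsilon_1$ | $\epsilon_1^{r-1}$ | $1-\bar\epsilon_1(r^2-1)$ |
|---|---|---|---|---|---|
| (325, 0.22) | (350, 0.07) | 13 | 0.318 | 0.890 | 0.875 |
| (350, 0.07) | (375, 0.016) | 14 | 0.229 | 0.827 | 0.862 |
| (375, 0.016) | (400, 0.004) | 15 | 0.250 | 0.759 | 0.864 |
| (400, 0.004) | (425, 0.001) | 16 | 0.250 | 0.708 | 0.872 |

Theorem 2 applies, for example, to $\mathcal C=\{(1000,\,0.1),\ (1001,\,0.098694595)\}$. Here the penalties differ from the AoI by less than five slots. Since the age is always at least $1000$, this is a relative change of less than $0.5\%$.

## VII. Conclusion

We investigated how far optimality conditions for constant blocklengths can be extended beyond scalar sources. For the codebooks in (7), which include practical pairs of LDPC codes, no algorithm decides optimality for all vector sources. For the boundary codebooks of Theorem 2, the same holds for penalties uniformly close to the AoI. Complete criteria for these codebooks must therefore restrict the class of sources or allow a tolerance in the cost. Our sources have a fixed but very large dimension, and the gains over the constant schedule are extremely small. The smallest dimension at which undecidability occurs remains open.

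## Appendix A: Proof of Lemma 1

We have

$$\mathbb E[f(\Delta(t))]=\sum_{s\ge0}\omega(s)\,\mathbb P(\Delta(t)>s).$$

The event $\Delta(t)>s$ requires that all transmissions contained in $[t-s,t]$ fail, and for $s\le t$ it is equivalent to this. With $\epsilon_*=\max_e\epsilon_e^{1/n_e}$, and since $\Delta(t)\le t+n_1$, it follows that $\mathbb P(\Delta(t)>s)\le\epsilon_*^{s-2n_2}$.

Consider a block of $k$ consecutive transmissions of any schedule. At $t$ slots after the start of the block, the probabilities with $s\le t$ depend on the block only. Hence the cost of the block differs from its steady-state cost under periodic repetition by at most

$$\sum_{s\ge0}s\,\omega(s)\,\epsilon_*^{s-2n_2}\le C.$$

The series converges geometrically by admissibility. Every block therefore costs at least $J_k-C/k$ per slot. This bound is uniform over all action sequences, so it also holds for randomized policies. Letting $k\to\infty$ shows that their cost is at least $J^*$.

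Finally, let a periodic schedule have a period of $D$ slots. In steady state and for $s\ge n_2$, replacing $s$ by $s+D$ multiplies $\mathbb P(\Delta(t)>s)$ by the product of the error probabilities in one period. The cost is thus a finite sum of convergent geometric series in $(\mathbf A\otimes\mathbf A)^D$, which can be evaluated exactly. ∎

## Appendix B: Proof of Lemma 2

We use the affine recursion for the expected penalty from [4]. Put $b_1=0$, $b_2=b(z)$ and $v_j=\mathbb E[f^{(z)}(\Delta(t_j))]-u$. Note that $f^{(z)}(d+t)=f^{(z)}(t)+z^tf^{(z)}(d)$. If $a_j=n_e$, this gives

$$v_{j+1}=\rho_ev_j+b_e .$$

Since $K_e=b_e+\bar\rho_eu$, the expected cost of transmission $j$ is

$$Q_e+K_ev_j=Q_e+ub_e+b_ev_j+u(v_j-v_{j+1}).$$

The last term telescopes over a period, and $J(\pi^{(1)})=Q_1/n_1$. At the long transmission that precedes gap $x_i$, the recursion yields

$$v_j=b(z)\sum_{m\ge1}\rho_2^{m-1}\rho_1^{X_{i-m,m}}.$$

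Summing over a period proves (5).

For (6), note that a span with $k$ short and $h$ long transmissions satisfies $wz^T\le C\rho_1^k\rho_2^h$. The span is determined by its first long transmission, by $h$, and by the numbers $j,l$ of short transmissions at its two ends. If its first long transmission precedes $x_i$ and $h\ge12$, then $k\ge X_{i,11}+j+l$. The sums over $h$, $j$ and $l$ converge, which proves (6). ∎

## Appendix C: Proof of Lemma 3

**(i) Codebooks of Theorem 1.** We first choose $z$ so that the interaction in (5) vanishes. Since $\bar\rho_e=(1-z)K_e+\bar\epsilon_ez^{n_e}$, we have

$$\frac{\bar\rho_2}{K_2}-\frac{\bar\rho_1}{K_1}=\frac{\bar\epsilon_2z^{n_2}}{K_2}-\frac{\bar\epsilon_1z^{n_1}}{K_1}.$$

This rational function of $z$ is negative for small $z>0$. It is positive at $z=\epsilon_1^{-1/n_1}$, where $\rho_1=1$ and $\rho_2=\epsilon_2\epsilon_1^{-r}<1$. Hence it has an algebraic zero $z$ in between, at which $\rho_1,\rho_2<1$ and $b(z)=0$.

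The sequence $f^{(z)}(t)+z^tu$ has the positive increments $z^t\bar\epsilon_1z^{n_1}/\bar\rho_1$. Thus $Q_2/n_2>Q_1/n_1$, which means that $g(z)>0$.

We cancel this cost by adding a step to the penalty. Let

$$F_{\rm st}(T)=(n_1+n_2-T)_+,\qquad\text{so that}\qquad \nabla^2F_{\rm st}(s)=\mathbf 1\{s=n_1+n_2-1\}.$$

Since $n_2\le2n_1$, the only spans with $F_{\rm st}(T)\ne0$ consist of two short transmissions. Suppose a period contains $N_1$ short transmissions and $N_0$ zero gaps. Then (2) equals

$$\bar\epsilon_1^{\,2}\delta_n(N_1-N+N_0)-\bar\epsilon_1n_2N_1-\bar\epsilon_2n_1N .$$

The period has $n_1N_1+n_2N$ slots, and the cost of $\pi^{(1)}$ per slot is $(\bar\epsilon_1^{\,2}\delta_n-\bar\epsilon_1n_2)/n_1$. Therefore

$$E_{F_{\rm st}}(\mathbf x)=\bar\epsilon_1^{\,2}\delta_nN_0-g'N,\qquad g'=n_1\big[\epsilon_1-\epsilon_2-\epsilon_1\bar\epsilon_1(r^2-1)\big].$$

By (7), $g'>0$. For $F_0=F^{(z)}+(g(z)/g')F_{\rm st}$, the excess cost is a positive multiple of $N_0$. Properties (a) and (b) follow.

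**(ii) Codebooks of Theorem 2.** Take $z=1$. From (4) and (8),

$$b:=b(1)=-\tfrac12 r\bar\epsilon_1\delta_n,\qquad g(1)=\frac{n_1b}{\bar\epsilon_1}+\frac{n_2\delta_n}{2}=0 .$$

In particular, $|b|\le\frac{11}{21}\bar\epsilon_1\delta_n$.

Two long transmissions lie in a common span of consecutive successes exactly when all transmissions strictly between them fail. Hence (5) can be written as

$$E_{F^{(1)}}(\mathbf x)=b^2\sum_{\text{spans}}w\binom h2 .$$

We cancel this term for $h\le11$. Let $\psi(y)=y(y-1)/2$ and

$$\Phi(T)=\min\Big\{55,\ \min_{k\in\mathbb Z}\psi\Big(\frac{T-kn_1}{\delta_n}\Big)\Big\},\qquad F_0=F^{(1)}-b^2\Phi .$$

A block with $h$ long transmissions has $T\equiv h\delta_n\pmod{n_1}$. The arguments of $\psi$ are then the numbers $h+jn_1/\delta_n$ with $j\in\mathbb Z$. We have $n_1/\delta_n\ge21$, and $\psi\ge55$ outside $(-10,11)$. It follows that $\Phi(T)\le\binom h2$, with equality for $h\le11$. In particular, $\Phi$ vanishes at $n_2$ and at all multiples of $n_1$. Therefore

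$$E_{F_0}(\mathbf x)=b^2\sum_{\text{spans with }h\ge12}w\Big(\binom h2-\Phi(T)\Big).$$

Every summand is positive and $\Phi$ is bounded, so (6) gives (b).

The function $\Phi$ is $n_1$-periodic. It is a minimum of functions whose second differences are at most $\delta_n^{-2}$, so $\nabla^2\Phi\le\delta_n^{-2}$. Thus $\nabla^2F_0\ge1-b^2/\delta_n^2>0$, which gives (a).

Finally, $|\psi'|\le21/2$ on $[-10,11]$, so $|\nabla\Phi|\le21/(2\delta_n)$. The expression in (c) is therefore at most $21b^2/\delta_n\le\frac{121}{21}\bar\epsilon_1^{\,2}\delta_n$. ∎

## Appendix D: Proof of Lemma 4

The numbers $hn_2$ with $0\le h\le12$ are distinct modulo $n_1$. For $G_1,\ldots,G_{10}\in\mathcal V_P$, we can therefore define

$$\tilde F(kn_1+hn_2)=\epsilon_1^{-k}\epsilon_2^{-h}G_{h-1}(k),\qquad k\ge0,\quad 2\le h\le11,$$

and $\tilde F=0$ elsewhere. Then $|\tilde F(T)|\le Cz^T$, and $\tilde F$ vanishes on the duration of every block with $h\le1$. Hence $E_{\tilde F}(\mathbf x)=\sum_{\text{spans}}w\tilde F(T)$.

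Put $\varphi_0=\bar\epsilon_2/\epsilon_2$, and $\varphi_j=\bar\epsilon_1/\epsilon_1$ for $j\ge1$. Define two commuting operators on $\mathcal V_P$ by

$$(\mathsf BG)(x)=\varphi_1\sum_{j\ge1}G(x+j),\qquad \mathsf DG=\varphi_0G+\mathsf BG .$$

They satisfy

$$\sum_{j=0}^{x}\varphi_jG(X+j)=(\mathsf DG)(X)-(\mathsf BG)(X+x). \tag{11}$$

Over the complex numbers, $\mathcal V_P$ is spanned by sequences $\lambda^x$ with $|\lambda|<1$. The corresponding eigenvalue of $\mathsf D$ is $\varphi_0+\varphi_1\lambda/(1-\lambda)$. Its real part exceeds $\varphi_0-\varphi_1/2>0$, so $\mathsf D$ is invertible.

Fix $1\le m\le10$, and consider the spans whose long transmissions are exactly the $m+1$ that delimit the gaps $x_i,\ldots,x_{i+m-1}$. They contribute

$$\sum_{j=0}^{x_{i-1}}\sum_{l=0}^{x_{i+m}}\varphi_j\varphi_l\,G_m(X_{i,m}+j+l).$$

Applying (11) twice turns this into

$$\mathsf D^2G_m(X_{i,m})-\mathsf{DB}G_m(X_{i-1,m+1})-\mathsf{DB}G_m(X_{i,m+1})+\mathsf B^2G_m(X_{i-1,m+2}).$$

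Set $G_m=0$ for $m\notin\{1,\ldots,10\}$. All spans with $h\le11$ together contribute

$$\sum_i\sum_{m=1}^{12}\big(\mathsf D^2G_m-2\mathsf{DB}G_{m-1}+\mathsf B^2G_{m-2}\big)(X_{i,m}). \tag{12}$$

We now choose recursively

$$G_m=\mathsf D^{-2}\big(V_m+2\mathsf{DB}G_{m-1}-\mathsf B^2G_{m-2}\big),\qquad m=1,\ldots,10 .$$

The terms of (12) with $m\le10$ then add up to $H(\mathbf x)$. The terms with $m=11,12$ are at most $CR(\mathbf x)$ in absolute value. By (6), so is the contribution of the spans with $h\ge12$. Thus

$$|E_{\tilde F}(\mathbf x)-H(\mathbf x)|\le C_1R(\mathbf x)$$

for a computable constant $C_1$, which we take to be an integer.

It remains to make the error one-sided. Let $F^+(kn_1+12n_2)=\epsilon_1^{-k}\epsilon_2^{-12}\kappa^k$ for $k\ge0$, and $F^+=0$ elsewhere. Every span contributes a nonnegative amount to $E_{F^+}$. The spans with $h=12$ that begin and end with a long transmission contribute exactly $\varphi_0^2R(\mathbf x)$. Together with (6), this gives $\varphi_0^2R\le E_{F^+}\le CR$. Hence $F_1=\tilde F+C_1\varphi_0^{-2}F^+$ satisfies (10).

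For $T=kn_1+hn_2$, we have $\epsilon_1^{-k}\kappa^k=z^{T-hn_2}$ and $\kappa^k=\tau^{T-hn_2}$. Both $h$ and $k\bmod P$ are determined by $T\bmod n_1P$. This gives the stated form of $F_1$. ∎

## Appendix E: Proof of Lemma 5

The residue of a gap modulo $P$ will record an instruction, and the quotients will record counter values.

**Step 1: A program with zero tests only.** A *counter program* is a finite directed graph whose vertices are instructions acting on two real counters. Instruction $\iota$ adds an integer $\sigma(\iota)$ to one counter. Some instructions with $\sigma(\iota)=0$ are *tests*, which can be executed only if their counter is zero.

By inserting instructions that add zero, we make the two counters alternate along every edge. An *execution* is then a walk $\iota_0,\ldots,\iota_k$ with real numbers $v_{-1},\ldots,v_k$ such that, for $1\le t\le k$,

$$v_t=v_{t-2}+\sigma(\iota_t),\qquad v_t=0\ \text{ if }\iota_t\text{ is a test}. \tag{13}$$

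We simulate $\mathcal M$ by Minsky's prime-power encoding [13]. For integers $p,p'\ge1$ and $j\ge0$, let $[p,p',j]$ be the following routine:

1. Subtract $j$ from the first counter.
2. Any number of times, subtract $p$ from the first counter and add $1$ to the second. Then test the first.
3. Any number of times, add $p'$ to the first counter and subtract $1$ from the second. Then test the second.
4. Add $j$ to the first counter.

From counter values $(v,0)$, the routine can be completed exactly when $v=pl+j$ for an integer $l\ge0$. The result is $(p'l+j,0)$.

Represent the register values $(r_1,r_2)$ of $\mathcal M$ by the counter values $(2^{r_1}3^{r_2},0)$. For the register with prime $p$, an increment is $[1,p,0]$ and a successful decrement is $[p,1,0]$. The zero branch is a choice among the routines $[p,p,j]$ with $0<j<p$.

The full program begins with a *marked* instruction $\iota_*$ that adds zero. It then tests both counters, adds $2^\nu$ to the first, and simulates $\mathcal M$. After the halting instruction, it subtracts $1$ from the first counter any number of times and returns to $\iota_*$. The graph does not depend on $\nu$, and it has the following properties:

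- If $\mathcal M$ does not halt on $\nu$, no execution of positive length leads from $\iota_*$ to $\iota_*$.
- If $\mathcal M$ halts on $\nu$, there is such an execution with integer values that starts and ends with both counters zero.

**Step 2: Labels and windows.** A *label* is a pair $(\iota,j)$ of an instruction and a *clock* $j\in\mathbb Z_{20}$. Its *position* is $j\bmod5$. If the position is not $4$, its only successor is $(\iota,j+1)$. Otherwise its successors are the labels $(\iota',j+1)$ for the edges $\iota\to\iota'$. A *path* is a sequence of successive labels.

Suppose there are $L$ labels. Give them the *codes* $11^0,\ldots,11^{L-1}$, and put $P=11^L$. A sum of at most ten codes is smaller than $P$ and determines the multiset of labels. If these labels form a path, their clocks also determine their order.

A *window* $I$ consists of $m\le10$ consecutive gaps. Let $X(I)$ be their sum and $Y(I)=\lfloor X(I)/P\rfloor$. We use two notions:

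- $I$ is *plausible* if $X(I)\bmod P$ is the code sum of a path of $m$ labels.
- $I$ is *proper* if the residues of its gaps modulo $P$, read from left to right or from right to left, are the codes of a path.

Proper windows are plausible, and for them $Y(I)$ is the sum of the quotients $\lfloor x_i/P\rfloor$. If $m\ge2$, the reading direction of a proper window is unique. All statements about order refer to that direction.

Conversely, a window is proper if all its subwindows are plausible. Indeed, each residue is then a code. Adjacent labels form a path in one of the two orders, so their clocks differ by $\pm1$. Any three consecutive clocks are distinct, so this sign never changes.

**Step 3: The interaction.** A *frame* is a proper window with positions $0,1,2,3,4$. All its labels have the same instruction, and the frame is *marked* if this instruction is $\iota_*$.

We use four *checks*. The *left parts* and *right parts* of a check are the proper windows with the following positions.

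| Check | Left part $I$ | Right part $I'$ | Offset $o(I')$ |
|---|---|---|---|
| 1 | 0, 1, 2, 3, 4 | 0, 1, 2, 3, 4 | 0 |
| 2 | 3, 4 | 0, 1 | $\sigma$ of the instruction of $I'$ |
| 3 | 2, 3, 4 | 0, 1, 2 | 0 |
| 4 | 3, 4, 0, 1 | 2, 3, 4 | 0 |

For check 4, a window counts as a part only if the instruction of its last label is a test. Put $\sigma_{\max}=\max_\iota|\sigma(\iota)|$ and $\mu=\bar q^{\,2}q^{2\sigma_{\max}}$. We assign the following terms to proper windows, the first three separately for each check:

- $q^{2Y(I)}$ to every left part $I$;
- $q^{2(Y(I')-o(I'))}$ to every right part $I'$;
- $-2q^{Y(II')-o(I')}$ to every proper window $II'$ formed by a left part followed by a right part;
- the *reward* $-\mu q^{2Y(I)}$ to every marked frame $I$.

For a proper window of $m$ gaps, the sum $X$ determines both the path and $Y$. The total assigned to the window is therefore a function $V_m(X)$. We use this formula for all $X$ with a plausible residue. For these $X$, we have $|V_m(X)|\le M\kappa^X$ with a computable integer $M$. On all other residues, we set $V_m(X)=55M\kappa^X$. Since $q^Y=\kappa^{X-(X\bmod P)}$, each $V_m$ lies in $\mathcal V_P$.

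For a given check, each part belongs to at most one window $II'$, because its reading direction is fixed. The three terms associated with $II'$ combine to

$$\big(q^{Y(I)}-q^{Y(I')-o(I')}\big)^2. \tag{14}$$

We say that the check *passes* if (14) is zero. The total over all proper windows thus consists of the squares (14), the positive terms of unpaired parts, and the rewards.

The total over all improper windows is nonnegative. To see this, let $I$ be plausible but improper. It contains an implausible window $I_0$ and contributes at least $-M\kappa^{X(I_0)}$. The window $I_0$ itself contributes $55M\kappa^{X(I_0)}$ and lies in at most $1+\dots+10=55$ windows.

**Step 4: Proof of (a).** Call a frame *supported* if it is the second half of a proper window of ten gaps and all checks whose right parts lie in it pass.

Consider consecutive frames $0,\ldots,k$ with instructions $\iota_t$, of which frames $1,\ldots,k$ are supported. In frame $t$, let $\alpha_t$, $\beta_t$ and $\gamma_t$ be the sums of the quotients at the positions $\{0,1\}$, $\{2\}$ and $\{3,4\}$.

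By check 1, $\alpha_t+\beta_t+\gamma_t$ has a constant value $Y_0$. Checks 3 and 2 then give, for $t\ge1$,

$$\gamma_t=\alpha_{t-1},\qquad \alpha_t=\gamma_{t-1}+\sigma(\iota_t).$$

If $\iota_t$ is a test, check 4 gives $\gamma_{t-1}+\alpha_t=\beta_t+\gamma_t$, that is, $3\alpha_t=Y_0$. Hence the numbers $v_{-1}=\gamma_0-Y_0/3$ and $v_t=\alpha_t-Y_0/3$ satisfy (13). The frames therefore describe an execution.

Now assume that $\mathcal M$ does not halt. Start at a marked frame with value $Y=Y_0$, and move to the preceding frame as long as the current frame is supported. By Step 1, this walk cannot reach another marked frame. It must stop, since otherwise periodicity would lead it to a translate of the starting frame. Thus it ends at an unsupported frame with the same value $Y_0$.

This unsupported frame accounts for a term that is at least as large as the reward. If it is not the second half of a proper window of ten gaps, it is an unpaired right part of check 1 and contributes $q^{2Y_0}$. Otherwise, a check with right part $I'$ in this frame fails. The two exponents in (14) are then distinct integers, and $Y(I')\le Y_0$. So (14) is at least

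$$\bar q^{\,2}q^{2(Y(I')-o(I'))}\ge\mu q^{2Y_0}.$$

Different marked frames lead to different unsupported frames, because the starting frame is the first marked frame at or after the end point of the walk. Different unsupported frames account for different terms. The assignment commutes with translation by a period, so it remains injective modulo the period. Every reward is therefore compensated, and $H(\mathbf x)\ge0$.

**Step 5: Proof of (b).** Repeat the closed execution from Step 1 periodically. Represent step $t$ by a frame with instruction $\iota_t$ and quotients

$$\big(S+v_t,\ \ S,\ \ 2S-v_t-v_{t-1},\ \ S,\ \ S+v_{t-1}\big).$$

For large $S$, these are positive. The resulting gap sequence has a period that does not depend on $S$. All its windows are proper, all parts are paired, and all checks pass by (13). Every frame has $Y=6S$, and a period contains a marked frame. Hence $H(\mathbf x)\le-\mu q^{12S}$.

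Each quotient is at least $S-O(1)$. Any ten consecutive gaps contain each position twice, so any eleven consecutive quotients sum to at least $13S-O(1)$. This gives the bound on $R(\mathbf x)+\sum_i\kappa^{13x_i}$. ∎

## Appendix F: Proof of Theorems 1 and 2

In the case of Theorem 2, $n_1/\gcd(n_1,n_2)\ge n_1/\delta_n\ge21$, so Lemma 4 applies in both cases. Take $F_0$ from Lemma 3. Given $\nu$, take the functions $V_m$ from Lemma 5 and the corresponding $F_1$ from Lemma 4.

To obtain a penalty of the form (1), we add one rapidly decaying term. Let $\vartheta=z\tau^{12}$ and

$$F_2(T)=F^{(\vartheta)}(T)+\frac{g(\vartheta)}{\bar\epsilon_2}\,\mathbf 1\{T=n_2\}.$$

No span has duration $n_2$, because $n_1\nmid n_2$. By (2), the second term cancels $g(\vartheta)N$ in (5). Since $\epsilon_1\vartheta^{n_1}=\kappa^{13}$, we obtain

$$0\le E_{F_2}(\mathbf x)\le C\sum_i\kappa^{13x_i}. \tag{15}$$

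Let $F=F_0+\eta(F_1+F_2)$, where $\eta>0$ is a small rational number.

**Sign of the excess cost.** If $\mathcal M$ does not halt on $\nu$, then $E_F\ge0$ by Lemma 3(b), (10), Lemma 5(a) and (15). If $\mathcal M$ halts, the gap sequences of Lemma 5(b) satisfy

$$E_F(\mathbf x)\le-\eta\mu q^{12S}+O(q^{13S}),$$

which is negative for large $S$. Both statements hold for every $\eta>0$.

**Choice of $\eta$.** Put $\omega=\nabla^2F$, $s_0=12n_2$ and $P'=n_1P$. For $s\ge s_0$ with $s\equiv j\pmod{P'}$, Lemmas 3 and 4 give

$$\omega(s)=z^sp_j(\tau^s),\qquad p_j(y)=c_{j,0}+\eta\big(c_{j,1}+c_{j,2}\,y+y^{12}\big).$$

The coefficients are real algebraic numbers, $c_{j,0}>0$, and the expression in parentheses is bounded below on $\mathbb R$. We can therefore compute an $\eta$ so small that:

- every $p_j$ is positive on $\mathbb R$;
- $\omega(s)>0$ for $s<s_0$;
- $E_F(\mathbf 0)>0$.

In the case of Theorem 2, we have $z=1$, so $\nabla F_1$ and $\nabla F_2$ are bounded. By Lemma 3(c), we can also require that $f(d)=\nabla F(d)-\nabla F(0)$ satisfies $|f(d)-d|\le6\bar\epsilon_1^{\,2}\delta_n$.

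**Construction of the source.** Let $\mathcal S$ be the space of sequences with the basis

$$\mathbf 1\{s=j\}\quad(0\le j<s_0),\qquad \mathbf 1\{s\equiv j\ (\mathrm{mod}\ P')\}\,z^{s/2}\tau^{ks}\quad(0\le j<P',\ 0\le k\le6).$$

This space does not depend on $\nu$ and is invariant under the shift $\phi(s)\mapsto\phi(s+1)$. Let $\mathbf A$ be the matrix of the shift, and let $\mathbf c$ represent evaluation at $s=0$. A sequence $\phi\in\mathcal S$ with coordinate vector $\boldsymbol\phi$ then satisfies $\phi(s)=\mathbf c^{\mathsf T}\mathbf A^s\boldsymbol\phi$. The entries of $\mathbf A$ and $\mathbf c$ are algebraic, and $\operatorname{sr}(\mathbf A)=\sqrt z$. Hence the pair is admissible.

Pairing complex conjugate roots writes each positive polynomial $p_j$ as a sum of two squares of polynomials of degree at most six with real algebraic coefficients. The values $\omega(s)$ with $s<s_0$ are positive and can be treated individually. Consequently, we can compute finitely many $\phi_l\in\mathcal S$ with

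$$\omega(s)=\sum_l\phi_l(s)^2\qquad\text{for all }s\ge0 .$$

With $\mathbf W_\nu=\sum_l\boldsymbol\phi_l\boldsymbol\phi_l^{\mathsf T}$, the sequence $\omega$ is exactly the one in (1). Statement (i) now follows from (3), and statement (ii) from $E_F(\mathbf 0)>0$. ∎

## Appendix G: Proof of Corollary 1

(a) If the condition held whenever $\pi^{(1)}$ is optimal, we could confirm every non-halting input $\nu$ by testing $\mathbf W_\nu$. Running $\mathcal M$ in parallel would then decide the halting problem.

(b) Consider the policy that chooses $n_1$ independently with probability $\xi$. The expected state error covariance at the start of a transmission obeys an affine recursion whose coefficients are affine in $\xi$. Its linear part is

$$\xi\epsilon_1(\mathbf A\otimes\mathbf A)^{n_1}+\bar\xi\epsilon_2(\mathbf A\otimes\mathbf A)^{n_2},$$

which has spectral radius below one by admissibility. The average cost is the stationary expected cost per transmission divided by $\xi n_1+\bar\xi n_2$. It is thus a computable rational function of $\xi$ with algebraic coefficients.

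By the decidability of the theory of real closed fields [14], one can decide whether some $\xi\in[0,1]$ outperforms $\pi^{(1)}$ at $\mathbf W_\nu$. By Lemma 1, this can happen only if $\mathcal M$ halts on $\nu$. Since the halting set is undecidable, there is a halting input for which it does not happen.

(c) Given such a bound, we could compare the finitely many periodic schedules within it with $\pi^{(1)}$, using Lemma 1. This would decide whether $\mathcal M$ halts on $\nu$. ∎

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] R. D. Yates, Y. Sun, D. R. Brown, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, 2021.

[3] G. Yao, A. M. Bedewy, and N. B. Shroff, "Battle between rate and error in minimizing age of information," arXiv:2012.09351, 2020.

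[4] M. Wegener and E. A. Jorswieck, "Open-loop transmission with discrete blocklengths: Characterization of AoI-optimal schedules," arXiv:2608.02231, 2026.

[5] M. Klügel, M. H. Mamduhi, S. Hirche, and W. Kellerer, "AoI-penalty minimization for networked control systems with packet loss," in *Proc. IEEE INFOCOM Workshops*, 2019.

[6] J. P. Champati, M. H. Mamduhi, K. H. Johansson, and J. Gross, "Performance characterization using AoI in a single-loop networked control system," in *Proc. IEEE INFOCOM Workshops*, 2019.

[7] L. Zhao, W. Zhang, J. Hu, A. Abate, and C. J. Tomlin, "On the optimal solutions of the infinite-horizon linear sensor scheduling problem," arXiv:1312.0157, 2013.

[8] O. Madani, S. Hanks, and A. Condon, "On the undecidability of probabilistic planning and related stochastic optimization problems," *Artif. Intell.*, vol. 147, 2003.

[9] V. D. Blondel and V. Canterini, "Undecidable problems for probabilistic automata of fixed dimension," *Theory Comput. Syst.*, vol. 36, 2003.

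[10] G. Rote, "Probabilistic finite automaton emptiness is undecidable for a fixed automaton," arXiv preprint, 2024.

[11] K. Chatterjee, D. Lurie, R. Saona, and B. Ziliotto, "Ergodic unobservable MDPs: Decidability of approximation," arXiv:2405.12583, 2024.

[12] J. Bausch, T. Cubitt, A. Lucia, and D. Pérez-García, "Undecidability of the spectral gap in one dimension," arXiv:1810.01858, 2018.

[13] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[14] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, 2nd ed. University of California Press, 1951.
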